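# A short proof of fast rates for the Nyström method with convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the fast-rate theorem of Della Vecchia, De Vito, Mourtada and Rosasco for the Nyström method with convex Lipschitz losses. The effect of subsampling is measured on the training sample. The statistical error is controlled by one exponential inequality, obtained by averaging over a Gaussian center. No chaining, entropy numbers, peeling, Talagrand's concentration inequality or matrix Bernstein inequality is needed. We prove the theorem as published, and also without one of its hypotheses, which turns out to hold only when the risk is constant. Removing that hypothesis requires two logarithmic corrections, and examples show that neither can be omitted.

## 1 Introduction

Kernel methods are expensive on large datasets. The Nyström method (Williams and Seeger, 2001) lowers their cost by restricting the solution to the span of a few sampled inputs. For the square loss, this can be done without degrading the learning rate (Alaoui and Mahoney, 2015; Rudi et al., 2015).

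Non-smooth losses, such as the hinge loss, are harder to analyze because the estimator has no closed form. They were treated by Della Vecchia et al. (2021, 2024). We refer to the second paper as [DDMR]. Its main result, Theorem 10 in the arXiv numbering, gives fast rates for sub-gaussian inputs and leverage score sampling. The proof reworks the localization argument of Steinwart and Christmann (2008, Chapter 7) for a comparator that is both random and unbounded.

Our aim is to prove this result by elementary means, using two ideas. First, the Nyström estimator nearly minimizes the regularized *empirical* risk over the whole space, so it can be compared with a deterministic vector. Second, the factor $e^{-c\|w\|^2}$ that regularization contributes to an exponential moment is a mixture of narrower Gaussian functions. Each of them localizes the empirical process around its own center, where the contraction principle is enough.

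Section 2 fixes the setting. Section 3 states the deviation bound and Section 4 the subsampling bound. Section 5 presents and discusses the main theorem. The proofs are in Appendices A–C. Appendix D proves the two classical lemmas they use, and Appendix E contains two counterexamples that are not needed for the proof.

**Main contributions.** The new ingredient is Lemma 6, which gives the localized bound of Proposition 1 directly. Proposition 3 controls subsampling through a potential that decreases at every draw. Together they yield Theorem 4(i), a fast-rate bound under fewer hypotheses than in [DDMR]. Theorem 4(ii) is the published bound under the published hypotheses. Remark 5 explains why both parts are stated.

## 2 Setting and notations

Let $\mathcal H$ be a real separable Hilbert space and $\mathcal Y$ a Polish space. We observe independent copies $Z_i=(x_i,y_i)$, $i\le n$, of a pair $(X,Y)$ with law $P$ on $\mathcal H\times\mathcal Y$. The covariance $\Sigma=\mathbb E[X\otimes X]$ is nonzero and trace class. Since $X\in(\ker\Sigma)^\perp$ almost surely, we may take $\Sigma$ injective, with orthonormal eigenbasis $(e_j)$ and eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$.

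**Assumption 1 (Sub-gaussian inputs).** For all $u\in\mathcal H$ and $q\ge2$, $\ \|\langle u,X\rangle\|_q\le C\sqrt q\,\|\langle u,X\rangle\|_2$.

Put $\kappa=2C$. The case $q=2$ shows that $\kappa\ge1$. Expanding in series and using $(2k)!\ge k^kk!$ gives
$$\mathbb E\cosh\langle u,X\rangle\le \exp\big(\kappa^2\langle\Sigma u,u\rangle/2\big).\tag{1}$$

**Assumption 2 (Lipschitz loss).** The loss $\ell:\mathcal Y\times\mathbb R\to[0,\infty)$ satisfies $\sup_y\ell(y,0)<\infty$, and each $\ell(y,\cdot)$ is convex and $G$-Lipschitz.

**Assumption 3 (Clippability).** For some $M>0$ and all $y,a$, we have $\ell(y,a^{cl})\le\ell(y,a)$, where $a^{cl}$ is the point of $[-M,M]$ nearest to $a$.

For $f:\mathcal H\to\mathbb R$, write $\ell_f(x,y)=\ell(y,f(x))$ and $L(f)=\mathbb E\,\ell_f(X,Y)$. A vector $w$ stands for the function $\langle w,\cdot\rangle$, and $w^{cl}$ for its clipped version. Let $f_*$ minimize $L$ over all measurable functions. By clipping, we may take $|f_*|\le M$. The excess losses $h_w=\ell_{w^{cl}}-\ell_{f_*}$ have nonnegative mean and satisfy
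$$|h_w|\le2GM,\qquad |h_w(x,y)-h_v(x,y)|\le G|\langle w-v,x\rangle|.\tag{2}$$

**Assumption 4 (Bernstein condition).** For some $V>0$, $\theta\in[0,1]$ and all $w\in\mathcal H$, $\ \mathbb E h_w^2\le V(\mathbb E h_w)^\theta$.

The spectrum enters through the effective dimension and a log-determinant,
$$d_\alpha=\sum_j\frac{\sigma_j}{\sigma_j+\alpha},\qquad D(\gamma)=\sum_j\log\Big(1+\frac{\sigma_j}{\gamma}\Big).\tag{3}$$
We consider polynomial and exponential decay:
$$\sigma_j\le c_0\,j^{-1/p}\quad\text{with } 0<p<1,\tag{4}$$
$$\sigma_j\le c_0\,e^{-\beta j}\quad\text{with }\beta>0.\tag{5}$$

### 2.1 Notation

We write $Pg$ and $P_ng$ for the mean and the sample mean of $g$. We set $\widehat L(f)=P_n\ell_f$ and $\widehat\Sigma=\frac1n\sum_i x_i\otimes x_i$. The $\epsilon_i$ are independent uniform signs, independent of the data. Constants hidden in $\lesssim$ depend only on $C,G,M,V,\theta$ and the constants in (4) or (5). In conditions on $m$, they also depend on $T$ from Definition 2.

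## 3 Empirical risk minimization

For $\lambda>0$, the regularized empirical risk is $\widehat L_\lambda(w)=\widehat L(w)+\lambda\|w\|^2$. To study its approximate minimizers, we compare
$$\mathcal E(w)=Ph_w+\lambda\|w\|^2\qquad\text{and}\qquad\widehat{\mathcal E}(w)=P_nh_w+\lambda\|w\|^2 .$$

**Proposition 1.** *Under Assumptions 1–4, set $K=\max\{1,2GM,4V,8\kappa^2G^2\}$. Let $\lambda,\tau>0$ and $\rho\in(0,1]$ satisfy*
$$D(\lambda\rho^{\theta-1})+\tau\le n\rho^{2-\theta}.\tag{6}$$
*Then, with probability at least $1-2e^{-\tau}$,*
$$|\widehat{\mathcal E}(w)-\mathcal E(w)|\le\tfrac12\mathcal E(w)+3K\rho\qquad\text{for all }w\in\mathcal H.\tag{7}$$

The proof, in Appendix A, combines two known devices. Localization by a negative quadratic term comes from offset Rademacher complexities (Liang et al., 2015), which Kanade et al. (2022) combine with contraction and exponential moments. Gaussian averaging is standard in PAC-Bayesian analysis and in the method of mixtures (Catoni, 2007; Abbasi-Yadkori et al., 2011). The resulting log-determinant is familiar from Gaussian process prediction (Seeger et al., 2008). Here the average is taken over the center of a localized supremum, which is what accommodates a non-smooth loss.

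## 4 ERM on random subspaces

The leverage scores at level $\alpha>0$ are $l_i=\frac1n\langle x_i,(\widehat\Sigma+\alpha I)^{-1}x_i\rangle$.

**Definition 2 (Approximate leverage score sampling, ALS).** Let $T\ge1$ and $\delta\in(0,1)$. We are given scores $\hat l_i$ which, with probability at least $1-\delta$, satisfy
$$l_i/T\le\hat l_i\le Tl_i\qquad(i\le n).\tag{8}$$
Given the data and the scores, $m$ indices are drawn independently with probabilities $\pi_i=\hat l_i/\sum_j\hat l_j$. The corresponding inputs span a subspace $\mathcal B_m$, with orthogonal projection $\mathcal P_m$. If all inputs vanish, we set $\mathcal B_m=\{0\}$.

The Nyström estimator $\widehat\beta_{\lambda,m}$ is the minimizer of $\widehat L_\lambda$ over $\mathcal B_m$.

**Proposition 3.** *Under Assumption 1 and ALS sampling, suppose that*
$$n\ge\log(1/\delta),\qquad m\ge68\,T^2\kappa^2\,d_\alpha\log(20n/\delta).\tag{9}$$
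*Then, with probability at least $1-7\delta/5$,*
$$\langle\widehat\Sigma u,u\rangle\le\alpha\|u\|^2\qquad\text{for all }u\perp\mathcal B_m.\tag{10}$$

Bounds of this type are known and are usually derived from matrix concentration (Alaoui and Mahoney, 2015; Rudi et al., 2015; Musco and Musco, 2017). The direct proof in Appendix B adapts to leverage scores a trace argument developed for randomly pivoted Cholesky by Epperly (2026, Lemma 4.2) and Fang et al. (2026, Section 3).

Apply (10) to $u=w-\mathcal P_mw$. By the Lipschitz property and Cauchy–Schwarz,
$$\widehat L(\mathcal P_mw)-\widehat L(w)\le G\langle\widehat\Sigma u,u\rangle^{1/2}\le G\sqrt\alpha\,\|w\|.$$
Since $\|\mathcal P_mw\|\le\|w\|$, it follows that
$$\widehat L_\lambda(\widehat\beta_{\lambda,m})\le\widehat L_\lambda(\mathcal P_mw)\le\widehat L_\lambda(w)+G\sqrt\alpha\,\|w\|\qquad\text{for all }w\in\mathcal H.\tag{11}$$
This is the only property of the subspace that the main proof uses.

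## 5 Fast rates

Let $w_\lambda$ minimize $L(w)+\lambda\|w\|^2$, and define the approximation error
$$\mathcal A(\lambda)=L(w_\lambda)+\lambda\|w_\lambda\|^2-L(f_*).$$
Section 5 of [DDMR] has the standing assumption $\inf_{\mathcal H}L=L(f_*)$, under which this agrees with the definition used there.

**Theorem 4.** *Under Assumptions 1–4, fix $\lambda,\alpha>0$ and $\delta\in(0,1)$. Use ALS sampling with $n$ and $m$ as in (9).*

*(i) With probability at least $1-2\delta$,*
$$L(\widehat\beta^{cl}_{\lambda,m})-L(f_*)\lesssim R+\sqrt{\frac{\alpha\mathcal A(\lambda)}{\lambda}}+\Big(\frac{\log(3/\delta)}{n}\Big)^{\frac1{2-\theta}}+\Lambda\,\frac{\log(3/\delta)}{n}\sqrt{\frac{\mathcal A(\lambda)}{\lambda}}+\mathcal A(\lambda),\tag{12}$$
*where $\Lambda=\sqrt{\log 2n}$ and*

- *(a) under polynomial decay (4), $\ R=(\lambda^pn)^{-1/(2-p-\theta+\theta p)}$;*
- *(b) under exponential decay (5), $\ R=\big(\log^2(1/\lambda)/n\big)^{1/(2-\theta)}$.*

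*(ii) Suppose in addition, as in [DDMR], that the unclipped losses satisfy*
$$P(\ell_w-\ell_{f_*})^2\le V\big(L(w)-L(f_*)\big)^\theta\qquad\text{for all }w\in\mathcal H.\tag{13}$$
*Then (12) holds with $\Lambda=1$ and, in case (b), with $R=\log^2(1/\lambda)/n$.*

Both parts are proved in Appendix C. Part (ii) is Theorem 10 of [DDMR], without its conditions $n\gtrsim d_\alpha$ and $\alpha\gtrsim n^{-1/p}$ or $\alpha\gtrsim e^{-n}$.

**Remark 5.** The substance of the theorem is part (i). Condition (13), introduced in [DDMR] for technical reasons, forces $L$ to be constant on $\mathcal H$. This makes part (ii) immediate. It also excludes the hinge loss, for which $L(w)+L(-w)\ge\mathbb E|\langle w,X\rangle|$.

Part (i) gives the published bound unchanged whenever $\alpha\ge n^{-2}\log^2(3/\delta)\log 2n$, because the second term of (12) then absorbs the fourth. This holds for every $\theta$ in case (a) and for $\theta=1$ in case (b).

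In general, neither correction can be dropped. Appendix E shows that, with constants depending only on the parameters in the assumptions, the published bounds fail even if (13) is kept at $w=w_\lambda$. The corrections correspond to two steps of the published proof. Theorem 4 of Adamczak (2008) is applied there with the envelope of one observation in place of its maximum over the sample, and its Appendix E.3 replaces $\sqrt{r^\theta}$ by $\sqrt r$.

### 5.1 Polynomial decay of $\Sigma$

The factor $\Lambda$ does not affect the learning rates at a fixed confidence level. For fixed $\delta$, Markov's inequality can replace Lemma 8 in the proof, which removes the fourth term of (12).

Suppose that $\mathcal A(\lambda)=O(\lambda^r)$ with $0<r\le1$, and choose
$$\lambda=n^{-\min\left\{\frac2{r+1},\,\frac1{r(2-p-\theta+\theta p)+p}\right\}},\qquad\alpha=\lambda^{r+1},\qquad m\gtrsim\alpha^{-p}\log n.$$
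The excess risk is then $O(\lambda^r)$, as in [DDMR]. For $r=\theta=1$, this is $O(n^{-1/(1+p)})$ with about $n^{2p/(1+p)}\log n$ points.

### 5.2 Exponential decay of $\Sigma$

Suppose that $f_*\in\mathcal H$ and $\theta=1$. For fixed $\delta$, the choice $\lambda=1/n$, $\alpha=1/n^2$ and $m\gtrsim\log^2n$ gives excess risk $O(\log^2n/n)$, the same as the published bound.

### 5.3 Comparison with previous proofs

| Step | Proof in [DDMR] | Present proof |
|---|---|---|
| Local complexity | Eigenvalues to entropy numbers (Steinwart et al., 2009), then chaining | Contraction and Gaussian integrals (Lemma 6) |
| Uniform deviation | Talagrand's inequality and peeling | Markov's inequality applied to Lemma 6 |
| Comparator | A second, unbounded empirical process (Adamczak, 2008) | One scalar average (Lemma 8) |
| Subspace | Covariance concentration (Koltchinskii and Lounici, 2017) and an operator Bernstein inequality | A decreasing trace (Lemma 7) and one scalar average |

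One could also combine (11) with an oracle inequality for approximate minimizers, such as Theorem 7.20 of Steinwart and Christmann (2008) or its extension by Schölpple et al. (2026, Appendix B). That route still rests on the localization machinery in the first two rows, which Lemma 6 replaces.

## References

Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

R. Adamczak. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electron. J. Probab.* 13:1000–1034, 2008.

A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

A. Della Vecchia, J. Mourtada, E. De Vito and L. Rosasco. Regularized ERM on random subspaces. *AISTATS*, 2021.

[DDMR] A. Della Vecchia, E. De Vito, J. Mourtada and L. Rosasco. The Nyström method for convex loss functions. *JMLR* 25(360):1–60, 2024. arXiv:2006.10016.

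E. N. W. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633, 2026.

Q. Fang, J. Mou, L. Shi, M. Xu and R. Zhang. Kernel interpolation with continuous randomly pivoted Cholesky. arXiv:2612.40473, 2026.

D. Hsu, S. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17, 2012.

V. Kanade, P. Rebeschini and T. Vaškevičius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461, 2022.

V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23, 2017.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

C. Musco and C. Musco. Recursive sampling for the Nyström method. *NeurIPS*, 2017.

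A. Rudi, R. Camoriano and L. Rosasco. Less is more: Nyström computational regularization. *NeurIPS*, 2015.

M. Schölpple, F. Liu and I. Steinwart. Self-regularized learning methods. arXiv:2603.17160, 2026.

M. Seeger, S. Kakade and D. Foster. Information consistency of nonparametric Gaussian process methods. *IEEE Trans. Inform. Theory* 54, 2008.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

I. Steinwart, D. Hush and C. Scovel. Optimal rates for regularized least squares regression. *COLT*, 2009.

C. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. *NeurIPS*, 2001.

## A Proof of Section 3

The suprema below are of functions continuous on a separable space, so they are measurable.

**Lemma 6.** *Under Assumption 1, let $a>0$ and let $(g_w)_{w\in\mathcal H}$ be measurable functions satisfying $|g_w|\le1$ and $|g_w(x,y)-g_v(x,y)|\le a|\langle w-v,x\rangle|$. Put $\Delta_w=n(P-P_n)g_w$ and $s=2n\kappa^2a^2$. Then, for every $\gamma>0$,*
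$$\mathbb E\sup_{w\in\mathcal H}\exp\Big(\tfrac12\Delta_w-nPg_w^2-s\gamma\|w\|^2\Big)\le e^{D(\gamma)}.$$

**Proof.** Write
$$D=D(\gamma),\qquad F_w=\tfrac12\Delta_w-nPg_w^2,\qquad Q(u)=s\langle(\Sigma+\gamma I)u,u\rangle.$$

*Step 1: increments around a center.* Fix $v\in\mathcal H$. Let $f_w=g_w-g_v$ and $\xi=\sum_i\epsilon_ix_i$, and let $(Z_i')$ be an independent copy of the sample. Then
$$\begin{aligned}
\mathbb E\sup_w e^{\Delta_w-\Delta_v-Q(w-v)}
&\le\mathbb E\sup_w e^{\sum_i\epsilon_i(f_w(Z_i')-f_w(Z_i))-Q(w-v)}\\
&\le\mathbb E\sup_w e^{2\sum_i\epsilon_if_w(Z_i)-Q(w-v)}\\
&\le\mathbb E\sup_u e^{2a\langle u,\xi\rangle-Q(u)}\\
&=\mathbb E\exp\Big(\frac1{2n\kappa^2}\sum_j\frac{\langle\xi,e_j\rangle^2}{\sigma_j+\gamma}\Big)\le e^{D/2}.
\end{aligned}$$
The first line uses Jensen's inequality and the exchangeability of $Z_i$ and $Z_i'$. The second uses the convexity of $\exp\sup$. The third is the contraction principle (Lemma 9). The last maximizes the quadratic and applies Lemma 10.

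*Step 2: the center itself.* Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, we have $Pe^{-g_v}\le e^{-Pg_v+Pg_v^2}$. Hence $\mathbb E\,e^{\Delta_v-nPg_v^2}\le1$. Moreover, since $\kappa\ge1$,
$$nPg_v^2\le2nPg_w^2+2na^2\langle\Sigma(w-v),w-v\rangle\le2nPg_w^2+Q(w-v).$$
It follows that
$$F_w-Q(w-v)\le\tfrac12\big[\Delta_w-\Delta_v-Q(w-v)\big]+\tfrac12\big[\Delta_v-nPg_v^2\big].$$
By Cauchy–Schwarz and Step 1,
$$\mathbb E\sup_we^{F_w-Q(w-v)}\le e^{D/4}\qquad\text{for every }v\in\mathcal H.\tag{14}$$

*Step 3: averaging over the center.* For a standard normal variable $N$ and $b>0$,
$$\mathbb E\,e^{-b(c-tN)^2}=(1+2bt^2)^{-1/2}\exp\Big(-\frac{bc^2}{1+2bt^2}\Big).$$
Set $b_j=s(\sigma_j+\gamma)$ and define $t_j>0$ by $2b_jt_j^2=\sigma_j/\gamma$. Then $b_j/(1+2b_jt_j^2)=s\gamma$ and $\sum_jt_j^2<\infty$. Take $v=\sum_jt_jN_je_j$, where the $N_j$ are independent standard normals, independent of the data. Multiplying over the coordinates gives
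$$e^{-s\gamma\|w\|^2}=e^{D/2}\,\mathbb E_v\,e^{-Q(w-v)}\qquad\text{for every }w\in\mathcal H.$$
By Tonelli's theorem and (14),
$$\mathbb E\sup_we^{F_w-s\gamma\|w\|^2}\le e^{D/2}\,\mathbb E_v\,\mathbb E\sup_we^{F_w-Q(w-v)}\le e^{3D/4}.\qquad\blacksquare$$

**Proof of Proposition 1.** Let $\eta=\rho^{1-\theta}/K$ and $\gamma=\lambda\rho^{\theta-1}$. By (2), Lemma 6 applies to $g_w=\eta h_w$ and to $g_w=-\eta h_w$, with $a=\eta G$. By Markov's inequality, with probability at least $1-2e^{-\tau}$, every $w$ satisfies
$$|(P-P_n)h_w|\le2\eta Ph_w^2+4\kappa^2G^2\eta\gamma\|w\|^2+\frac{2(D(\gamma)+\tau)}{n\eta}.$$
By Assumption 4, the first term is at most $\frac12\rho^{1-\theta}(Ph_w)^\theta\le\frac12(\rho+Ph_w)$. The second is at most $\frac12\lambda\|w\|^2$. By (6), the third is at most $2K\rho$. ∎

## B Proof of Section 4

Let $\widehat d_\alpha=\sum_il_i=\operatorname{Tr}\widehat\Sigma(\widehat\Sigma+\alpha I)^{-1}\le n$. If $\widehat d_\alpha=0$, then (10) is trivial.

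**Lemma 7.** *Fix data with $\widehat d_\alpha>0$ and scores satisfying (8). Then (10) fails with probability at most $4n\exp\big(-m/(4T^2\widehat d_\alpha)\big)$.*

**Proof.** Put $S=n(\widehat\Sigma+\alpha I)$, $z_i=S^{-1/2}x_i$ and $N=T^2\widehat d_\alpha$. Then $\|z_i\|^2=l_i$ and $\pi_i\ge l_i/N$. Indices with $l_i=0$ are never drawn and can be ignored. Let $z_{t,i}$ be the component of $z_i$ orthogonal to the vectors $z_j$ selected in the first $t$ draws. Define the finite-rank operators
$$A_t=\sum_iz_{t,i}\otimes z_{t,i},\qquad \Phi_t=\big(A_t-\tfrac14I\big)_+ .$$

If draw $t+1$ selects $i$, then $A_{t+1}$ is the compression of $A_t$ to $z_{t,i}^\perp$. Let $(u_k)$ be an orthonormal eigenbasis of $A_{t+1}$ for its eigenvalues above $1/4$. These vectors are orthogonal to $z_{t,i}$, and $\|z_{t,i}\|^2\le l_i$. Therefore
$$\operatorname{Tr}\Phi_{t+1}=\sum_k\big(\langle A_tu_k,u_k\rangle-\tfrac14\big)\le\sum_k\langle\Phi_tu_k,u_k\rangle\le\operatorname{Tr}\Phi_t-\frac{\langle\Phi_tz_{t,i},z_{t,i}\rangle}{l_i}.$$
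Averaging over $i$, conditionally on the first $t$ draws,
$$\mathbb E_t\operatorname{Tr}\Phi_{t+1}\le\operatorname{Tr}\Phi_t-\frac{\operatorname{Tr}(\Phi_tA_t)}N\le\Big(1-\frac1{4N}\Big)\operatorname{Tr}\Phi_t .$$
Since $\operatorname{Tr}\Phi_0\le n$, we get $\mathbb E\operatorname{Tr}\Phi_m\le ne^{-m/(4N)}$. By Markov's inequality, $\|A_m\|\le1/2$ except with probability $4ne^{-m/(4N)}$.

On this event, let $u\perp\mathcal B_m$. The vector $v=S^{1/2}u$ is orthogonal to every selected $z_j$, so $\langle u,x_i\rangle=\langle v,z_{m,i}\rangle$ for all $i$. Hence
$$n\langle\widehat\Sigma u,u\rangle=\langle A_mv,v\rangle\le\tfrac12\|v\|^2=\tfrac n2\big(\langle\widehat\Sigma u,u\rangle+\alpha\|u\|^2\big),$$
which is (10). ∎

**Proof of Proposition 3.** Let $\hat\sigma_j=\langle\widehat\Sigma e_j,e_j\rangle$ and $W_i=\sum_j\langle x_i,e_j\rangle^2/(\sigma_j+\alpha)$. The operator $\widehat\Sigma(\widehat\Sigma+\alpha I)^{-1}$ is bounded above by both $I$ and $\widehat\Sigma/\alpha$, so
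$$\widehat d_\alpha\le\sum_j\min\Big\{1,\frac{\hat\sigma_j}\alpha\Big\}\le\sum_j\frac{\sigma_j+\hat\sigma_j}{\sigma_j+\alpha}=d_\alpha+\frac1n\sum_iW_i .$$
Apply Lemma 10 with one observation and $b_j=1/(2d_\alpha(\sigma_j+\alpha))$. Since $\prod_j(1-b_j\sigma_j)\ge1-\sum_jb_j\sigma_j=\frac12$, it gives $\mathbb E\exp(W_i/(4\kappa^2d_\alpha))\le\sqrt2$.

Let $\tau=\log(5/\delta)$, which is at most $3n$ by (9). By independence and Markov's inequality, $\sum_iW_i\le4\kappa^2d_\alpha(n+\tau)$ except with probability $\delta/5$. In that case $\widehat d_\alpha\le17\kappa^2d_\alpha$. If (8) also holds, Lemma 7 and (9) bound the conditional failure probability by $\delta/5$. The total failure probability is at most $\delta+2\delta/5$. ∎

## C Proofs of Section 5

Following the proof of Theorem 7.20 in Steinwart and Christmann (2008), we treat separately the part of the comparator's loss that clipping removes.

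**Lemma 8.** *Under Assumptions 1–3, fix $w\in\mathcal H$ and $\tau>0$, and let $\omega=\ell_w-\ell_{w^{cl}}$. With probability at least $1-e^{-\tau}$,*
$$P_n\omega\le2P\omega+\kappa G\|w\|\sqrt{2\sigma_1\log2n}\;\frac{e+\tau}n .$$

**Proof.** We have $0\le\omega\le G|\langle w,x\rangle|$, so we may assume $w\ne0$. Let $b=\kappa G\sqrt{\sigma_1}\|w\|$. By (1), $Pe^{t\omega}\le2e^{t^2b^2/2}$ for $t\ge0$. Put $q=2\log2n>1$ and $c=b\sqrt q$. Considering $z\le1$ and $z>1$ separately shows that $e^z\le1+2z+e^{1+q(z-1)}$ for $z\ge0$. Thus
$$Pe^{\omega/c}\le1+\frac{2P\omega}c+2e^{1-q/2}\le\exp\Big(\frac{2P\omega}c+\frac en\Big).$$
Markov's inequality applied to $e^{nP_n\omega/c}$ gives the claim. ∎

**Proof of Theorem 4(i).** Under (4),
$$D(\gamma)\le\int_0^\infty\log\big(1+c_0t^{-1/p}/\gamma\big)\,dt=(c_0/\gamma)^p\int_0^\infty\log(1+t^{-1/p})\,dt\lesssim\gamma^{-p}.$$
Under (5), each of the first $\lceil\beta^{-1}\log(1+c_0/\lambda)\rceil$ terms of $D(\lambda)$ is at most $\log(1+c_0/\lambda)$, and the rest sum to at most $1/(e^\beta-1)$. So, for $\rho\le1$,
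$$D(\lambda\rho^{\theta-1})\lesssim\begin{cases}\lambda^{-p}\rho^{p(1-\theta)}&\text{in case (a)},\\ 1+\log^2(1/\lambda)&\text{in case (b)}.\end{cases}$$
Let $\tau=\log(5/\delta)>1$ and $\rho=c\big(R+(\tau/n)^{1/(2-\theta)}\big)$, with $c$ a sufficiently large constant. If $\rho>1$, then (12) follows from $|h_w|\le2GM$. Otherwise (6) holds.

With probability at least $1-2\delta$, the conclusions of Proposition 1, Proposition 3 and Lemma 8 for $w=w_\lambda$ hold together. Write $\widehat\beta=\widehat\beta_{\lambda,m}$. Clipping does not increase the loss, so (11) gives
$$\widehat{\mathcal E}(\widehat\beta)\le\widehat L_\lambda(\widehat\beta)-\widehat L(f_*)\le\widehat{\mathcal E}(w_\lambda)+P_n\omega+G\sqrt\alpha\,\|w_\lambda\|.$$
Applying (7) at $\widehat\beta$ and at $w_\lambda$, we obtain
$$L(\widehat\beta^{cl})-L(f_*)\le\mathcal E(\widehat\beta)\le3\mathcal E(w_\lambda)+2P_n\omega+2G\sqrt\alpha\,\|w_\lambda\|+12K\rho.$$
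Finally, $\mathcal E(w_\lambda)+P\omega=\mathcal A(\lambda)$ with both terms nonnegative, and $\|w_\lambda\|^2\le\mathcal A(\lambda)/\lambda$. Inserting the bound of Lemma 8 proves (12). ∎

**Proof of Theorem 4(ii).** By Jensen's inequality, (13) implies $L(w)-L(f_*)\le V^{1/(2-\theta)}$ for every $w\in\mathcal H$. A convex function bounded above on a vector space is constant. Hence $w_\lambda=0$, and
$$L(\widehat\beta^{cl})-L(f_*)\le L(\widehat\beta)-L(f_*)=\mathcal A(\lambda).$$
The other terms in the claimed bound are nonnegative. ∎

## D Known results

The first lemma is a form of the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12).

**Lemma 9.** *Let $c,\phi_i,\psi_i$ be real functions on a set, with $|\phi_i(w)|\le|\psi_i(w)|$ and $|\phi_i(w)-\phi_i(w')|\le|\psi_i(w)-\psi_i(w')|$ for all $w,w'$ and $i\le n$. Then*
$$\mathbb E\sup_we^{c(w)+\sum_i\epsilon_i\phi_i(w)}\le\mathbb E\sup_we^{c(w)+\sum_i\epsilon_i\psi_i(w)}.$$

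**Proof.** Replacing one function at a time and conditioning on the other signs reduces the claim to $n=1$. Let $S_\pm=\sup(c\pm\psi)$, which we may assume finite, and let $S=\max(S_+,S_-)$. Given $w,w'$, put $a=c(w)+\phi(w)$ and $b=c(w')-\phi(w')$.

The first hypothesis gives $a,b\le S$, and the second gives $a+b\le S_++S_-$. Since $(e^S-e^a)(e^S-e^b)\ge0$,
$$e^a+e^b\le e^S+e^{a+b-S}\le e^{S_+}+e^{S_-}.$$
Take the supremum over $w$ and $w'$. ∎

The second lemma is the Gaussian linearization used by Hsu et al. (2012).

**Lemma 10.** *Under Assumption 1, let $\xi=\sum_{i\le n}\epsilon_ix_i$ and $0\le b_j<1/\sigma_j$. Then*
$$\mathbb E\exp\Big(\frac1{2n\kappa^2}\sum_jb_j\langle\xi,e_j\rangle^2\Big)\le\prod_j(1-b_j\sigma_j)^{-1/2}.$$

**Proof.** By monotone convergence, we may assume that only finitely many $b_j$ are nonzero. Let $u=(n\kappa^2)^{-1/2}\sum_j\sqrt{b_j}N_je_j$, where the $N_j$ are independent standard normals, independent of $\xi$. Integrating first over $u$ shows that $\mathbb E\,e^{\langle u,\xi\rangle}$ equals the left side. Integrating first over $\xi$ and using (1) bounds it by $\mathbb E\exp(\frac12\sum_jb_j\sigma_jN_j^2)$, which equals the right side. ∎

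## E Two counterexamples

Both examples use the hinge loss, exact leverage scores and $m=n$, with $n$ large. The inputs are centered and $f_*$ is linear. All hypotheses of [DDMR] hold with constants independent of $n$, except that (13) is required only at $w=w_\lambda$.

**Example 1 ($\Lambda$ cannot be replaced by $1$).** Let $k=\sqrt{\log n}$ and $j=\lceil\sqrt n/\log^2k\rceil$. In $\mathbb R^2$, take $X=Y\cdot(U,1/n)$, where $Y$ is a uniform sign independent of $U$ and
$$\mathbb P(U=-k)=q:=\frac1{k^2\sqrt n},\qquad\mathbb P(U=0)=\frac1{\sqrt n},\qquad\mathbb P\big(U=\tfrac18\big)=\frac{jk}n.$$
The remaining mass is split equally between $1$ and $2$.

Assumption 1 holds because $\mathbb E\,e^{U^2/2}\le e^2+1$ and $\|aU+b\|_2\gtrsim|a|+|b|$. Both decay conditions hold, say with $p=1/3$. The vector $(0,n)$ has zero risk, so $0\le h_w\le2$ and Assumption 4 holds with $\theta=1$.

Take $\lambda=n^{-1/2}$, $\alpha=n^{-3}$ and $\delta=e^{-\sqrt n}$. Testing $w=(8,0)$ gives $\mathcal A(\lambda)\lesssim n^{-1/2}$. Hence $\|w_\lambda\|\lesssim1$, and the right side of (12) with $\Lambda=1$ is $O(n^{-1/2})$. The loss of $w_\lambda$ is $O(k)$ when $U=-k$ and $O(1)$ otherwise, and it is at least $1/2$ when $U=0$. Thus
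$$P\ell_{w_\lambda}^2\lesssim L(w_\lambda)+n^{-1/2}\lesssim L(w_\lambda),$$
which is (13) at $w_\lambda$.

Exactly $j$ observations have $U=-k$ with probability at least $(nq/j)^je^{-2nq}=e^{-o(\sqrt n)}$. Given this, Markov's inequality shows that at most $4jk$ observations have $U=1/8$, with probability at least $1/2$. Also $\mathcal B_m=\mathbb R^2$ except with probability $e^{-\Omega(n)}$. Indeed, if $U=1$ and $U=2$ each occur at least $n/4$ times, the least eigenvalue of $\widehat\Sigma$ is $\gtrsim n^{-2}\gg\alpha$, and Lemma 7 applies with $\widehat d_\alpha\le2$. These events therefore occur together with probability greater than $2\delta$.

On their intersection, $\widehat\beta$ minimizes $\widehat L_\lambda$ over $\mathbb R^2$. Since $\lambda\|\widehat\beta\|^2\le1$, we have $|\widehat\beta_2|/n\le1/4$. For $w_1\ge2$, the function $w_1\mapsto n\widehat L_\lambda(w_1,\widehat\beta_2)$ has slope at least $jk-4jk/8>0$. Hence $\widehat\beta_1\le2$, and the clipped loss is at least $1/2$ when $U=1/8$. The excess risk is therefore at least
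$$\frac{jk}{2n}\gtrsim\frac{\sqrt{\log n}}{(\log\log n)^2}\;n^{-1/2}.$$

**Example 2 (the exponent in (b) cannot be replaced by $1$).** Let $d=\lfloor\frac12\log n\rfloor$ and $X=(e^{-j}s_j)_{j\le d}$, where the $s_j$ are independent uniform signs. For $k\le d$, define $P^{(k)}$ by $\mathbb E[Y\mid X]=ts_k$, with $t=\sqrt{\log d/(4n)}$.

Assumption 1 holds by Khintchine's inequality, (5) holds, and Assumption 4 holds with $\theta=0$. Since $1\ge L(w_\lambda)\ge\frac{1-t}2\,\mathbb E|\langle w_\lambda,X\rangle|$, Khintchine's inequality also gives (13) at $w_\lambda$.

The target $f_*=s_k$ is linear, with norm at most $\sqrt n$. Take $\lambda=\alpha=n^{-2}$ and $\delta=1/5$. Then $\mathcal A(\lambda)\le1/n$, and the published bound is $O(n^{-1/2})$.

Under $P^{(k)}$, a function $f$ with values in $[-1,1]$ has excess risk $t\,\mathbb E|f-s_k|$. Since $\mathbb E|s_j-s_k|=1$ for $j\ne k$, this is below $t/2$ for at most one $k$. Each $P^{(k)}$ has Kullback–Leibler divergence at most $t^2$ from the law with independent uniform labels. By Fano's inequality, any rule for identifying $k$ from the sample errs, for some $k$, with probability at least
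$$1-\frac{nt^2+\log2}{\log d}\ge\frac12>2\delta.$$
So, for some $k$, the excess risk of $\widehat\beta^{cl}_{\lambda,m}$ is at least $t/2\gtrsim\sqrt{\log\log n/n}$ with probability greater than $2\delta$.
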